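# The standardized spatial median loses at most one dimension of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The univariate median can be arbitrarily less efficient than the mean. We show that, in dimension $k\ge2$, a suitable linear transformation of the data confines the loss of the spatial median to one dimension in total. For every distribution with finite covariance and finite Fisher information, symmetric or not, there is a transformation for which the principal efficiencies $e_1\le\dots\le e_k$ relative to the mean satisfy $\sum_j(1-\sqrt{e_j})_+<1$. Hence $e_j>(1-1/j)^2$ for every $j$, whatever the dimension. All these constants are best possible. For the usual inner standardization, we show that the attainable efficiencies are described, up to closure, by $\sum_j(1+k\sqrt{e_j})^{-1}\le1$. A Bayesian bootstrap credible-set test with a data-driven transformation attains the first bound in the two-sample shift problem, and in the one-sample problem under central symmetry.

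*Keywords:* Bayesian bootstrap; Hotelling's test; Pitman efficiency; spatial median; spatial sign test.

## 1. Introduction

A robust test of location is usually judged by how much it can lose against the test based on sample means. On the line, the Wilcoxon test has Pitman efficiency at least $0.864$ (Hodges and Lehmann, 1956), and the normal scores test has efficiency at least $1$ (Chernoff and Savage, 1958). The sign test has no such guarantee, because the density may be small at the median.

Bhattacharya and Ghosal (2020) tested multivariate locations using Dirichlet process credible sets for the spatial median. A main attraction of their tests is that elliptical symmetry is not needed. They derived the local power and compared it with that of Hotelling's $T^2$-test by simulation. This leaves a basic question: without elliptical symmetry, how much can a test based on the spatial median lose?

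For untransformed data it can lose almost everything, in all directions at once (Proposition 1). However, the spatial median is commonly computed after a linear transformation $H$ of the data. Let $e_1\le\dots\le e_k$ be the resulting principal efficiencies relative to the mean. We measure the number of dimensions lost by

$$
D(H,P)=\sum_{j=1}^k\big(1-\sqrt{e_j}\big)_+ . \tag{1}
$$

A direction of zero efficiency contributes one to this sum, and a gain in one direction cannot offset a loss in another.

Our main result is that, for $k\ge2$ and every $P$ with finite covariance and finite Fisher information, some $H$ gives $D(H,P)<1$. Thus at most one principal efficiency is $1/4$ or less, and at most nine are $0.81$ or less, however large $k$ is. The total loss is no worse than the worst case on the line. Neither the constant one nor any of the implied bounds $e_j>(1-1/j)^2$ can be improved.

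We also solve the worst-case problem for the inner standardization of Hettmansperger and Randles (2002). It always has geometric mean efficiency at least $(1-1/k)^2$, but it can lose about $k/4$ dimensions.

The main proof combines a trace inequality, valid for every transformation, with a fixed-point argument that turns it into a matrix inequality for one transformation. The second step follows the pattern of the Gale–Nikaido–Debreu lemma of equilibrium theory (Debreu, 1956).

Section 2 fixes notation and reviews earlier work. Section 3 states the efficiency bounds, and Section 4 gives a Bayesian test that attains the main one. Section 5 presents least favourable distributions. The proofs are collected in Section 6, and Section 7 contains a short discussion.

## 2. Overview of existing tests

Throughout, $k\ge2$ is fixed and $Y\sim P$ takes values in $\mathbb R^k$. We make two assumptions.

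**Assumption 1.** The covariance matrix $\Sigma$ of $P$ is finite.

**Assumption 2.** The distribution $P$ has a density $f$ such that $\sqrt f$ has a square-integrable weak gradient.

Write $\ell=-\nabla f/f$ and $\mathcal I=E\,\ell\ell^T$. Assumption 2 says that the Fisher information $\mathcal I$ is finite. It makes the location family differentiable in quadratic mean.

Let $s(x)=x/\|x\|$ be the spatial sign, with $s(0)=0$. For a nonsingular matrix $H$, the *standardized spatial median* $\vartheta_H$ minimizes $E\|H(Y-\vartheta)\|$. Put $r=\|H(Y-\vartheta_H)\|$ and $u=s(H(Y-\vartheta_H))$, so that $Eu=0$. Define

$$
U_H=E\,uu^T,\qquad V_H=E\,\frac{I-uu^T}{r},\qquad G_H=H^TV_HU_H^{-1}V_HH .
$$

The sample version of $\vartheta_H$ has asymptotic covariance $G_H^{-1}$. For $H=I$, this is the matrix in the power formulas of Bhattacharya and Ghosal (2020).

The Pitman efficiency relative to Hotelling's test, against shifts in the direction $h$, is

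$$
e(h)=\frac{h^TG_Hh}{h^T\Sigma^{-1}h}.
$$

The *principal efficiencies* $e_1\le\dots\le e_k$ are the eigenvalues of $\Sigma G_H$. They do not change if $H$ is multiplied on the left by an orthogonal matrix or a positive scalar.

It is convenient to write

$$
c=E\,r^{-1},\qquad M=c^{-1}E\,\frac{uu^T}{r},\qquad N=I-M,
$$

so that $V_H=cN$. The eigenvalues $m_1\ge\dots\ge m_k>0$ of $M$ sum to one.

**Lemma 1.** *Let Assumptions 1–2 hold.*

*(i) The map $\Psi_H(\vartheta)=E\,s(H(Y-\vartheta))$ has the unique zero $\vartheta_H$, and both it and its derivative in $\vartheta$ are jointly continuous in $(H,\vartheta)$. At $\vartheta_H$ the derivative is $-V_HH$, and $V_HH=E\,u\ell^T$. The quantities $\vartheta_H,c,U_H,V_H$ are finite and continuous in $H$, and $U_H,V_H$ are positive definite.*

*(ii) For every $h$, $\;h^TG_Hh\le E\{E(h^T\ell\mid u)^2\}\le h^T\mathcal Ih$.*

*(iii) For every unit vector $y$,*

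$$
y^TH\Sigma H^Ty\ \ge\ \frac{(y^TU_Hy)^3}{c^2(y^TMy)^2}.
$$

We call $H$ an *inner standardization* if $U_H=I/k$. This is the choice behind the shape matrix of Tyler (1987), the affine-invariant sign test of Randles (2000) and the median of Hettmansperger and Randles (2002). The idea of choosing a transformation from the data to reduce the variance of a median goes back to Chakraborty and Chaudhuri (1998); see also Chakraborty, Chaudhuri and Oja (1998).

The closest efficiency results concern elliptical distributions. If $HY$ is spherical about its center, then all principal efficiencies equal

$$
(1-1/k)^2\,E r^2\,(E r^{-1})^2
$$

(see Brown, 1983, and Möttönen, Oja and Tienari, 1997). By Jensen's inequality this is at least $(1-1/k)^2$. Magyar and Tyler (2011) study the cost of omitting the transformation at elliptical laws, and Wang, Peng and Li (2015) treat elliptical laws in high dimension.

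For rank tests, Hallin and Paindaveine (2002) obtain lower bounds under ellipticity. Deb, Bhattacharya and Sen (2021) do so for elliptical and independent-component models. We know of no earlier lower bound for the spatial median that holds without such structural restrictions.

## 3. Efficiency of the Standardized Spatial Median

### 3.1. The Best Standardization

**Theorem 1.** *Under Assumptions 1–2, there is a nonsingular matrix $H$ such that*

$$
D(H,P)=\sum_{j=1}^k\big(1-\sqrt{e_j}\big)_+<1 .
$$

*In particular, $e_j>(1-1/j)^2$ for all $j=1,\dots,k$ simultaneously.*

So, for each $j$, the efficiency $e(h)$ exceeds $(1-1/j)^2$ on a subspace of codimension $j-1$.

The proof uses three lemmas. Replacing $Y$ by $\Sigma^{-1/2}(Y-EY)$ and $H$ by $H\Sigma^{1/2}$ changes no efficiency. For these lemmas we therefore take

$$
EY=0,\qquad \Sigma=I,\qquad H=\Gamma^{1/2},\qquad \Gamma\succ0,\qquad \operatorname{tr}\Gamma=1, \tag{2}
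$$

and drop the subscript $H$. Then the $e_j$ are the eigenvalues of $G$. Put $\kappa=\max(1,\|\mathcal I\|)$, where $\|\cdot\|$ is the operator norm. For $0\le\delta<1/k$, let

$$
\mathcal K_\delta=\{\Gamma=\Gamma^T:\ \operatorname{tr}\Gamma=1,\ \Gamma\succeq\delta I\}.
$$

The first lemma is the key inequality. The second controls the only way in which $N$ can approach singularity. The third is the variational inequality theorem of Hartman and Stampacchia (1966) on $\mathcal K_\delta$.

**Lemma 2.** *There is $\rho<1$, depending only on $P$, such that for every $\Gamma$ in (2),*

$$
Er\le\rho\qquad\text{and}\qquad\operatorname{tr}\big(\Gamma\,N^{-1}GN^{-1}\big)\ge\rho^{-2}.
$$

**Lemma 3.** *Let $w$ be a unit eigenvector of $M$ for $m_1$, and let $c_0=(128k\kappa)^{-1}$. For every $\Gamma$ in (2), either $1-m_1\ge c_0$ or $w^T\Gamma w\ge c_0$.*

**Lemma 4.** *Let $Z$ be a continuous map from $\mathcal K_\delta$ to the symmetric matrices. There is $\Gamma=\delta I+(1-k\delta)\Pi$, with $\Pi\in\mathcal K_0$, such that the range of $\Pi$ lies in the eigenspace of the smallest eigenvalue of $Z(\Gamma)$.*

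### 3.2. The Inner Standardization

For the standardization in common use, we can describe all the possible efficiencies.

**Theorem 2.** *(i) Under Assumptions 1–2 an inner standardization exists, and every inner standardization satisfies*

$$
\sum_{j=1}^k\frac1{1+k\sqrt{e_j}}\le1 . \tag{3}
$$

*(ii) Conversely, let $0<e_1\le\dots\le e_k$ satisfy (3). Then $(e_1,\dots,e_k)$ is a limit of the principal efficiencies of centrally symmetric distributions that satisfy Assumptions 1–2 and have $H=I$ as an inner standardization.*

**Corollary 1.** *Under Assumptions 1–2, every inner standardization satisfies*

$$
\Big(\prod_{j=1}^ke_j\Big)^{1/k}\ge\Big(1-\frac1k\Big)^2,\qquad e_j\ge\Big(\frac{j-1}{k}\Big)^2,\qquad D(H,P)\le\frac1k\Big\lfloor\frac{(k+1)^2}{4}\Big\rfloor .
$$

*Each bound is sharp.*

The first bound has a geometric meaning. An ellipsoid built from $G_H^{-1}$ has at most $\{k/(k-1)\}^k\le4$ times the volume of the corresponding ellipsoid built from $\Sigma$.

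## 4. Asymptotic Power Under Contiguous Alternatives

Consider independent samples of sizes $n_1,n_2$ from $P(\cdot-\theta^{(1)})$ and $P(\cdot-\theta^{(2)})$. Let $n=n_1+n_2$, and suppose that $n_1/n$ has a limit in $(0,1)$. We test $\theta^{(1)}=\theta^{(2)}$.

Fix a sequence $\Gamma_1=I/k,\Gamma_2,\dots$ of positive definite matrices that is dense in $\mathcal K_0$, and a constant $\tau\in(0,1)$. The test has the following steps.

- Compute the covariance matrix $\hat\Sigma$ of the pooled sample.
- For $H=\Gamma_l^{1/2}\hat\Sigma^{-1/2}$, compute the distances $\hat r_i$ and signs $\hat u_i$ about the pooled standardized spatial median. Put
$$
\hat U=\frac1n\sum_i\hat u_i\hat u_i^T,\qquad \hat V=\frac1n\sum_i\frac{I-\hat u_i\hat u_i^T}{\max(\hat r_i,n^{-1/4})}.
$$
Let $\hat G$ and $\hat D_l$ be the resulting estimates of $G_H$ and of (1).
- Take the first $l\le n$ with $\hat D_l\le1-\tau/l$, or $l=1$ if there is none. Call the corresponding transformation $\hat H$, and keep its matrix $\hat G$.
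- Let $\hat\Delta$ be the difference of the two $\hat H$-standardized sample spatial medians. Let $\Delta^*$ be the same difference under independent Bayesian bootstrap weights, that is, uniform Dirichlet weights within each sample.
- Let $q$ be the posterior $(1-\alpha)$-quantile of $(\Delta^*-\hat\Delta)^T\hat G(\Delta^*-\hat\Delta)$. Reject if zero lies outside the credible set $\{d:(d-\hat\Delta)^T\hat G(d-\hat\Delta)\le q\}$.

The last two steps are the test of Bhattacharya and Ghosal (2020) on transformed data, with sample estimates in place of the posterior mean and covariance.

For the one-sample hypothesis $\theta=\theta_0$, the data come from $P(\cdot-\theta)$. We use the single sample in every step, and let $\hat\Delta$ and $\Delta^*$ be its sample and posterior standardized medians minus $\theta_0$.

Put $\nu_n=\sqrt{n_1n_2/n}$ for two samples and $\nu_n=\sqrt n$ for one. Let $\pi(x)$ be the probability that a noncentral $\chi^2_k$ variable with noncentrality $x$ exceeds the $(1-\alpha)$-quantile $\chi^2_{k;\alpha}$ of the central law. Under a shift $h/\nu_n$, Hotelling's test has limiting power $\pi(h^T\Sigma^{-1}h)$.

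**Theorem 3.** *Let Assumptions 1–2 hold. In the one-sample problem, assume also that $P$ is centrally symmetric about zero. For every $\tau$ outside a countable set depending on $P$, there is a nonrandom matrix $H_0$ with*

$$
D(H_0,P)<1
$$

*such that, under each shift $h/\nu_n$, the power of the test tends to $\pi(h^TG_{H_0}h)$. In particular, its type I error tends to $\alpha$.*

*The same power formula holds for any other rule $\hat H$ that converges in probability, under the null hypothesis, to a nonsingular matrix $H_0$.*

The exceptional values of $\tau$ only represent ties at the threshold. They are avoided almost surely if $\tau$ is drawn once from the uniform distribution.

## 5. Least Favourable Distributions

The next result shows that no transformation improves on the constants of Theorem 1.

**Theorem 4.** *Let $1\le j\le k$ and $\varepsilon>0$. There is a centrally symmetric $P$ satisfying Assumptions 1–2, and a $j$-dimensional subspace of directions $h$, on which*

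$$
e(h)\le(1-1/j)^2+\varepsilon\qquad\text{for every nonsingular }H.
$$

*Consequently, over all $P$ satisfying Assumptions 1–2,*

$$
\sup_P\inf_HD(H,P)=1,\qquad \inf_P\sup_He_j=(1-1/j)^2 .
$$

Some transformation is also necessary.

**Proposition 1.** *For every $\varepsilon>0$ there is a centrally symmetric $P$ satisfying Assumptions 1–2 for which $H=I$ gives $e_k<\varepsilon$.*

Table 1 collects the exact worst cases. In the last row, the transformation is chosen for each $P$ and each column. Its final entry follows from Corollary 1 and Theorem 4 with $j=k$.

| Standardization | Supremum of $D$ | Infimum of $e_j$ | Infimum of $(\prod_j e_j)^{1/k}$ |
|---|---|---|---|
| None | $k$ | $0$ | $0$ |
| Inner | $\lfloor (k+1)^2/4\rfloor/k$ | $\{(j-1)/k\}^2$ | $(1-1/k)^2$ |
| Best | $1$ | $(1-1/j)^2$ | $(1-1/k)^2$ |

*Table 1. Worst cases over all distributions satisfying Assumptions 1–2.*

## 6. Proofs

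We prove the lemmas first and then the theorems. The Frobenius norm is written $\|\cdot\|_F$.

**Proof of Lemma 1.** (i) For the moment, define $r$ and $u$ at an arbitrary center $\vartheta$. The smoothed sign $s_t(x)=x/(\|x\|^2+t^2)^{1/2}$ has a Jacobian $J_t$ satisfying

$$
0\preceq J_t(x)\preceq I/\|x\|,\qquad \operatorname{tr}J_t(x)\ge(k-1)(\|x\|^2+t^2)^{-1/2}.
$$

Since $f$ and $\nabla f$ are integrable, integration by parts gives $E[J_t]H=E[s_t\ell^T]$, with $s_t$ and $J_t$ evaluated at $H(Y-\vartheta)$. Multiply by $H^{-1}$, take traces and let $t\downarrow0$. This shows that $Er^{-1}<\infty$. Dominated convergence then gives

$$
E\Big[\frac{I-uu^T}{r}\Big]H=E\,u\ell^T . \tag{4}
$$

The right side is continuous in $(H,\vartheta)$, by dominated convergence. Hence so is $Er^{-1}$, and so is $Euu^T$. Both $Euu^T$ and $E[(I-uu^T)/r]$ are positive definite, because $P$ has a density and $k\ge2$.

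Differentiating $\Psi_H(\vartheta)=\int s(Hy)f(y+\vartheta)\,dy$ shows that its derivative is the negative of (4). Thus $E\|H(Y-\vartheta)\|$ is strictly convex, and its minimizer $\vartheta_H$ is the only zero of $\Psi_H$. Also $\|\Psi_H(\vartheta)\|\to1$ as $\|\vartheta\|\to\infty$, locally uniformly in $H$. Together with joint continuity, this makes $\vartheta_H$ continuous.

(ii) By (4), $G_H=E[\ell u^T](Euu^T)^{-1}E[u\ell^T]$. Thus $h^TG_Hh$ is the squared $L_2$ norm of the projection of $h^T\ell$ on the span of the coordinates of $u$.

(iii) Put $\xi=y^Tu$. Since $E\xi=0$, the covariance of $y^THY$ and $\xi$ is $E\,r\xi^2$. The Cauchy–Schwarz inequality gives both

$$
(E\,r\xi^2)^2\le(y^TH\Sigma H^Ty)\,E\xi^2\qquad\text{and}\qquad(E\xi^2)^2\le E(r\xi^2)\,E(\xi^2/r).
$$

Combine them, using $E(\xi^2/r)=c\,y^TMy$. ∎

**Proof of Lemma 2.** Let $\rho$ be the maximum of $E(Y^T\Gamma Y)^{1/2}$ over the compact set $\mathcal K_0$. For each such $\Gamma$ we have $E\,Y^T\Gamma Y=1$, and $Y^T\Gamma Y$ is not almost surely constant. Hence $\rho<1$. The minimizing property of the median gives $Er\le\rho$, so $c\ge1/\rho$.

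Put $T=N\Gamma^{1/2}N^{-1}\Gamma^{1/2}$. Since $G=c^2\Gamma^{1/2}NU^{-1}N\Gamma^{1/2}$ and $\operatorname{tr}U=1$,

$$
\operatorname{tr}(\Gamma N^{-1}GN^{-1})=c^2\|U^{-1/2}T\|_F^2\,\|U^{1/2}\|_F^2\ \ge\ c^2(\operatorname{tr}T)^2 .
$$

Work in an orthonormal eigenbasis of $N$, and let $g_{ij}=g_{ji}$ be the entries of $\Gamma^{1/2}$. Then

$$
\operatorname{tr}T=\frac12\sum_{i,j}g_{ij}^2\Big(\frac{1-m_i}{1-m_j}+\frac{1-m_j}{1-m_i}\Big)\ \ge\ \sum_{i,j}g_{ij}^2=\operatorname{tr}\Gamma=1 .\qquad∎
$$

**Proof of Lemma 3.** Let $v$ be a unit eigenvector of $\Gamma$ for its largest eigenvalue $\gamma\ge1/k$. If $(v^Tw)^2\ge1/2$, then $w^T\Gamma w\ge1/(2k)\ge c_0$.

Suppose instead that $(v^Tw)^2<1/2$. Since $m_2\le1/2$, we have $v^TNv\ge1/4$. By (4),

$$
c\,v^TNv=\gamma^{-1/2}E[(v^Tu)(v^T\ell)]\le\sqrt{k\kappa},
$$

so $c\le4\sqrt{k\kappa}$. Put $\eta=1-(w^Tu)^2\in[0,1]$. Using $Er\le1$,

$$
(1-w^TUw)^2=(E\eta)^2\le Er\cdot E(\eta^2/r)\le E(\eta/r)=c(1-m_1).
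$$

If $1-m_1<c_0$, the right side is less than $1/4$, so $w^TUw\ge1/2$. Lemma 1(iii) then gives

$$
w^T\Gamma w\ge\frac1{8c^2}\ge c_0 .\qquad∎
$$

**Proof of Lemma 4.** Map $\Gamma$ to the Frobenius projection of $\Gamma-Z(\Gamma)$ on the compact convex set $\mathcal K_\delta$. By Brouwer's theorem this map has a fixed point $\Gamma$. The characterization of projections shows that $\Gamma$ minimizes $\Gamma'\mapsto\operatorname{tr}\{\Gamma'Z(\Gamma)\}$ over $\mathcal K_\delta=\delta I+(1-k\delta)\mathcal K_0$. Thus $\Pi$ minimizes $\operatorname{tr}\{\Pi Z(\Gamma)\}$ over $\mathcal K_0$, which is the assertion. ∎

**Proof of Theorem 1.** Use the normalization (2), and take $0<\delta\le c_0/2$. Apply Lemma 4 to

$$
Z(\Gamma)=N^{-1}GN^{-1},
$$

which is continuous by Lemma 1. At the resulting $\Gamma$, let $\lambda$ be the smallest eigenvalue of $Z$. Then $\operatorname{tr}(\Pi Z)=\lambda$, and Lemma 2 gives

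$$
\rho^{-2}\le(1-k\delta)\lambda+\delta\operatorname{tr}Z. \tag{5}
$$

We claim that $\lambda>1$ when $\delta$ is small. This is clear if $\lambda\ge\rho^{-2}$, so suppose that $\lambda<\rho^{-2}$. We bound $\operatorname{tr}Z$ independently of $\delta$.

With $w$ as in Lemma 3, write

$$
N^{-1}=\frac{ww^T}{1-m_1}+N',\qquad \zeta=\frac{\|G^{1/2}w\|}{1-m_1}.
$$

Here $\|N'\|\le2$, because $m_2\le1/2$. Lemma 1(ii) gives $\|G^{1/2}\|\le\sqrt\kappa$. The triangle inequality therefore yields

$$
\sqrt{\operatorname{tr}Z}=\|G^{1/2}N^{-1}\|_F\le\zeta+2\sqrt{k\kappa}, \tag{6}
$$

$$
\sqrt\lambda=\|G^{1/2}N^{-1}\Pi^{1/2}\|_F\ge\zeta\,(w^T\Pi w)^{1/2}-2\sqrt\kappa . \tag{7}
$$

If $1-m_1\ge c_0$, then $\zeta\le\sqrt\kappa/c_0$. Otherwise Lemma 3 gives $w^T\Pi w\ge w^T\Gamma w-\delta\ge c_0/2$, and (7) gives

$$
\zeta\le(2/c_0)^{1/2}\big(\rho^{-1}+2\sqrt\kappa\big).
$$

In both cases (6) shows that $\operatorname{tr}Z\le C$, where $C$ depends only on $k,\kappa,\rho$. By (5), $\lambda\ge\rho^{-2}-C\delta$, which exceeds one for small $\delta$. This proves the claim.

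For such a $\delta$ we have $G\succeq\lambda N^2$ with $\lambda>1$. Comparing ordered eigenvalues gives $\sqrt{e_j}>1-m_j$ for every $j$. Since each $m_j$ is positive,

$$
\sum_j\big(1-\sqrt{e_j}\big)_+<\sum_jm_j=1 .
$$

Finally, if $\sqrt{e_j}\le1-1/j$, the first $j$ terms on the left would already sum to at least one. ∎

**Proof of Theorem 2.** *Existence.* Use (2), and apply Lemma 4 with $Z(\Gamma)=U$ and $\delta>0$. Suppose that the resulting $U$ is not $I/k$. A top unit eigenvector $y$ of $U$ is then orthogonal to the range of $\Pi$. Hence $\Gamma y=\delta y$, while $y^TUy\ge1/k$.

Put $X=\Gamma^{1/2}Y$, and choose the sign of $y$ so that $y^T\Gamma^{1/2}\vartheta_H\le0$. The negative part of $y^Tu$ is then at most $\min(1,|y^TX|/r)$. Since $Eu=0$ and $E(y^TX)^2=\delta$, for every $t>0$,

$$
\frac1k\le E|y^Tu|=2E(y^Tu)_-\le2P(r<t)+\frac{2\sqrt\delta}{t}.
$$

Every projection $v^TY$ with $\|v\|=1$ has a density bounded by $\frac12E|v^T\ell|\le\frac12\sqrt\kappa$. Taking $v$ to be a top eigenvector of $\Gamma$ gives $P(r<t)\le t\sqrt{k\kappa}$. With $t=\delta^{1/4}$ and $\delta$ small, we reach a contradiction. So $U=I/k$.

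*Inequality (3).* Let $U_H=I/k$. The $e_j$ are the generalized eigenvalues of $H\Sigma H^T$ relative to $V_H^{-1}U_HV_H^{-1}=N^{-2}/(kc^2)$. By Lemma 1(iii), every unit vector $y$ satisfies

$$
\frac{y^TH\Sigma H^Ty}{y^TV_H^{-1}U_HV_H^{-1}y}\ \ge\ \frac1{k^2(y^TMy)^2\|N^{-1}y\|^2}.
$$

On the span of the eigenvectors of $M$ for $m_j,\dots,m_k$, we have $y^TMy\le m_j$ and $\|N^{-1}y\|\le(1-m_j)^{-1}$. This span has dimension $k-j+1$, so the Courant–Fischer theorem gives

$$
\sqrt{e_j}\ge\frac{1-m_j}{k\,m_j}. \tag{8}
$$

Equivalently, $m_j\ge(1+k\sqrt{e_j})^{-1}$. Summing over $j$ proves (3).

*Converse.* Given positive $e_j$ satisfying (3), choose $t\ge1$ such that the numbers $p_j=(1+k\sqrt{e_j}/t)^{-1}$ sum to one. Let

$$
Y=R\,b(\omega)\,\omega,\qquad b(\omega)=\sum_j\omega_j^2/p_j,
$$

where $R$ and $\omega$ are independent. The unit vector $\omega$ has a smooth positive density that is invariant under signed permutations of the coordinates. The density of $R$ is the square of a smooth function with compact support in $(0,\infty)$. Then Assumptions 1–2 hold, the median is zero, and $U_I=I/k$.

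Let the law of $\omega$ tend to the uniform law on the $2k$ signed coordinate vectors. Then

$$
\Sigma\to ER^2\operatorname{diag}\Big(\frac1{kp_j^2}\Big),\qquad V_I\to ER^{-1}\operatorname{diag}\Big(\frac{1-p_j}{k}\Big).
$$

The efficiencies tend to

$$
ER^2(ER^{-1})^2\Big(\frac{1-p_j}{kp_j}\Big)^2=ER^2(ER^{-1})^2\,\frac{e_j}{t^2}.
$$

The law of $R$ can be chosen to make $ER^2(ER^{-1})^2$ arbitrarily close to $t^2$. ∎

**Proof of Corollary 1.** The arithmetic–geometric mean inequality gives

$$
1-m_j\ge(k-1)\prod_{i\ne j}m_i^{1/(k-1)}.
$$

Multiplying (8) over $j$ proves the first bound. The second follows from (8) and $m_j\le1/j$.

For the third, suppose that exactly $j\ge1$ efficiencies are below one, and let $a$ be the average of their square roots. By convexity and (3), $j/(1+ka)\le1$. Hence

$$
D=j(1-a)\le\frac{j(k+1-j)}k,
$$

and the maximum over $j$ is the stated bound.

For sharpness, apply Theorem 2(ii) with $j$ efficiencies slightly above $\{(j-1)/k\}^2$ and the remaining ones very large. The choice $j=k$ handles the first bound. ∎

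**Proof of Theorem 3.** We first work under the null hypothesis. By translation invariance, we may take all observations to have law $P$.

*Empirical processes.* Consider the coordinates of $s(x)$, of $s(x)s(x)^T$ and of $t\{I-s(x)s(x)^T\}/\max(\|x\|,t)$. Put $x=H(y-\vartheta)$, and view them as functions of $y$ indexed by $(H,\vartheta,t)$. They are uniformly bounded, and their subgraphs form semialgebraic families. They are therefore VC classes (Stengle and Yukich, 1989), and hence Donsker classes. For such classes, the Bayesian bootstrap process converges conditionally, in probability, to the same Gaussian limit as the empirical process (Præstgaard and Wellner, 1993).

Suppose that $\hat H\to H_0$ in probability, and let $u_0$ be the sign $u$ belonging to $H_0$. Let $Q$ be the empirical or Bayesian bootstrap measure of either sample, or the pooled empirical measure. Let $\tilde\vartheta$ be its $\hat H$-standardized median.

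The observations are almost surely distinct. The subgradient condition therefore bounds $\|Q\,s(\hat H(\cdot-\tilde\vartheta))\|$ by the largest weight of $Q$, which is $o_P(n^{-1/2})$. Hence $\Psi_{\hat H}(\tilde\vartheta)=O_P(n^{-1/2})$. Lemma 1(i) and its proof give first consistency, and then $\tilde\vartheta-\vartheta_{\hat H}=O_P(n^{-1/2})$. Asymptotic equicontinuity now yields

$$
\tilde\vartheta-\vartheta_{\hat H}=(V_{H_0}H_0)^{-1}(Q-P)u_0+o_P(n^{-1/2}). \tag{9}
$$

The matrix $\hat U$ is consistent by the uniform law of large numbers. For $\hat V$, the sampling error is $O_P(n^{-1/4})$ uniformly in $(H,\vartheta)$. Its truncation error is at most

$$
E\{r^{-1}-\max(r,t)^{-1}\},\qquad t=n^{-1/4}.
$$

This is continuous in $(H,\vartheta)$ and decreases to zero as $t\downarrow0$. By Dini's theorem, it does so locally uniformly. Thus $\hat G\to G_{H_0}$ in probability.

*Selection.* Put $D_l=D(\Gamma_l^{1/2}\Sigma^{-1/2},P)$. The preceding argument gives $\hat D_l\to D_l$ in probability for each $l$. By Theorem 1, continuity and density, there is $\varepsilon>0$ such that $D_l<1-\varepsilon$ for infinitely many $l$. So there is a first index $l_0$ with $D_{l_0}<1-\tau/l_0$.

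Exclude the countably many values $\tau=l(1-D_l)$. Then $l_0$ is selected with probability tending to one. Hence $\hat H\to H_0=\Gamma_{l_0}^{1/2}\Sigma^{-1/2}$ in probability, and $D(H_0,P)<1$.

*Power.* In the two-sample problem, $\vartheta_{\hat H}$ cancels when the expansions (9) are subtracted. In the one-sample problem, symmetry gives $\vartheta_H=0$ for every $H$. In both cases $\nu_n\hat\Delta$ tends in law to $\mathrm N_k(0,G_{H_0}^{-1})$. The conditional law of $\nu_n(\Delta^*-\hat\Delta)$ has the same limit, in probability. Hence $\nu_n^2q\to\chi^2_{k;\alpha}$ in probability.

The shifted laws are contiguous to the null laws, so all these convergences in probability persist. By (9) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the limit of $\nu_n\hat\Delta$ acquires the mean

$$
(V_{H_0}H_0)^{-1}E[u_0\ell^T]\,h=h .
$$

The limiting power is therefore $\pi(h^TG_{H_0}h)$. ∎

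**Proof of Theorem 4.** Suppose first that $j<k$. Let

$$
Y=(R\,\omega,\ e^L\omega')\in\mathbb R^j\times\mathbb R^{k-j},
$$

where $R,L,\omega,\omega'$ are independent. Here $\omega$ and $\omega'$ are uniform on the respective unit spheres, and $L\sim\mathrm N(0,\sigma^2)$. The density $g$ of $R$ is the square of a smooth function with compact support near one. The density of the second block vanishes to infinite order at zero, and Assumptions 1–2 hold. By symmetry, $\vartheta_H=0$ for every $H$.

For $h$ in the first block, $h^T\Sigma^{-1}h=j\|h\|^2/ER^2$, and

$$
h^T\ell=(h^T\omega)\,\phi(R),\qquad \phi(R)=\frac{j-1}{R}-\frac{g'(R)}{g(R)}.
$$

Whatever $H$ is, the sign $u$ is a function of $(\omega,\omega',S)$, where $S=L-\log R$. Let $F$ be smooth with compact support. Integration by parts, first in $R$ and then in $L$, gives

$$
E[\phi(R)F(S)]=E\,\frac{(j-1)F(S)-F'(S)}{R}=E\Big[F(S)\,\frac{j-1-L/\sigma^2}{R}\Big].
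$$

Thus $\phi(R)$ and $(j-1-L/\sigma^2)/R$ have the same conditional expectation given $S$. Lemma 1(ii) and Jensen's inequality imply

$$
e(h)\le ER^2\,ER^{-2}\,\frac{(j-1)^2+\sigma^{-2}}{j^2}.
$$

Take $\sigma$ large and $R$ concentrated near one.

If $j=k$, omit the second block. Then $u$ is a function of $\omega$, and $E\phi(R)=(k-1)ER^{-1}$. The same bound follows without the term $\sigma^{-2}$.

By the Courant–Fischer theorem, $e_j\le(1-1/j)^2+\varepsilon$ for every $H$. Consequently

$$
D(H,P)\ge j\Big[1-\big\{(1-1/j)^2+\varepsilon\big\}^{1/2}\Big],
$$

which tends to one as $\varepsilon\downarrow0$. Theorem 1 gives the reverse inequalities. ∎

**Proof of Proposition 1.** Let $Y=(W,t\,\xi)$, where $\xi\sim\mathrm N_{k-1}(0,I)$ is independent of the symmetric real variable $W$. Let the density of $W$ be the square of a smooth function with compact support away from zero. The matrices $\Sigma,U_I,V_I$ are diagonal.

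As $t\to0$, we have $(U_I)_{11}\to1$ and $(V_I)_{11}=O(t^2)$. So the efficiency in the first coordinate tends to zero. For $i\ge2$,

$$
(V_I)_{ii}\to E|W|^{-1},\qquad t^{-2}(U_I)_{ii}\to EW^{-2}.
$$

The other efficiencies therefore tend to $(E|W|^{-1})^2/EW^{-2}$. Let $|W|$ be concentrated near $a$ with probability $p$, and near one otherwise. This ratio approaches $p$ as $a\to0$, and $p$ can be arbitrarily small. ∎

## 7. Discussion

On the line, the median has no efficiency guarantee. In higher dimensions, the standardized spatial median has a sharp one that requires neither symmetry nor unimodality. The reason is visible in the identity $V_H=c(I-M)$. Each observation is uninformative only along its own radial direction, so $M$ has trace one. Theorem 1 shows that some transformation confines the total loss to this trace. By Corollary 1, the inner standardization always does so in the plane, and can fail to do so when $k\ge3$.

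The results have three limitations. The transformation comes from a fixed-point argument, and we give no efficient algorithm for finding it. The constants of Theorem 1 do not depend on the dimension, but the asymptotics of Theorem 3 keep $k$ fixed. Finally, the rule in Section 4 uses the sample covariance matrix, so the choice of transformation is not itself resistant to outliers. Whether a high-breakdown rule can attain the bound of Theorem 1 remains open.
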